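# Log-Determinant Selection under Random Dropouts: A Concave Extension and the Optimal Order of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A data pipeline requests $K$ of $N$ sources with $d$-dimensional embeddings. Each request succeeds independently with probability at most $\alpha$, and the goal is to maximize the expected regularized log-determinant of what arrives. Earlier work either replaces this expectation by a surrogate or applies the $1-1/e$ guarantee for submodular functions. We determine the order of the loss that efficient algorithms must incur. For equal reliabilities, the best polynomial-time approximation ratio is $1-\Theta(\min\{\alpha,d/K\})$ unless NP = RP, and a simple exchange rule attains this order. For unequal reliabilities the same holds up to a factor $O(\log(2+\alpha K/d))$ in the loss. No assumption is made on the embeddings or on the amount of regularization. The main tool is a concave extension of the exact expected log-determinant, valid for all reliabilities. For query-dependent kernels we find the exact threshold $(1-e^{-\alpha})/\alpha$. The guarantees for unequal reliabilities also hold, with $\tilde O(\sqrt T)$ regret, when the reliabilities must be learned.

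## 1 Introduction

Retrieval, prompt construction and cooperative sensing all choose a few inputs from a large pool, and the log-determinant is a standard measure of their joint information. Requested inputs, however, may never arrive. Sarlak and Razi (2026) model this by independent Bernoulli dropouts and identify the expected log-determinant of the received kernel as the natural objective. Without regularization it equals $-\infty$. They therefore propose ProbDPP, whose objective is the log-determinant of the *requested* kernel plus a linear reliability bonus.

That decomposition removes the interaction between geometry and failure. A second copy of an important source is useful when the first copy is lost, yet ProbDPP scores the pair as $-\infty$. An ordinary ridge on the *received* kernel keeps the interaction and gives the expected Gaussian information gain. The resulting objective is an average of exponentially many log-determinants. To our knowledge, the best general guarantee for it has been the $1-1/e$ that follows from submodularity.

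We show that the objective has a hidden concave structure. It can be nearly optimized whenever the expected rank of the delivered data, which is at most $\min\{\alpha K,d\}$, is forced to be small compared with the budget $K$.

**Contributions.**

1. We construct a concave function on $[0,1]^N$ that equals the expected log-determinant at every vertex (Theorem 3.1). Without failures it is the classical D-optimal design relaxation.
2. We prove that single exchanges lose only a fraction $O\big(\frac dK\log(1+\frac{\alpha K}{d})\big)$ of the optimum, and $O(\min\{\alpha,d/K\})$ for equal reliabilities (Theorem 4.1). This gives an approximation scheme in every fixed dimension.
3. We prove that a loss $\Omega(\min\{\alpha,d/K\})$ is unavoidable, even for equal reliabilities (Theorem 4.3).
4. We find the exact threshold for query-dependent kernels (Theorem 4.4) and give a polynomial-time learner for unknown reliabilities (Theorem 4.5).

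## 2 Related Work

Without failures, determinant maximization is well developed, from Nikolov (2015) to recent work on partition constraints (Bansal and Xu, 2026; Sun and Vondrák, 2026). Closest to our upper bound are the analyses of Fedorov's exchange method by Madan et al. (2019) and Lau and Zhou (2022). They give a $1-O(d/K)$ approximation to the $d$-th root of the determinant. They compare against a relaxation in which a fractional source is a deterministically attenuated source, and they do not cover dropouts.

Design with failing trials has been studied through the expected information matrix (Imhof et al., 2002) and refinements of it (Lee et al., 2018). The expected determinant leads to the same matrix (Khosoussi, 2017). Section 3 shows that this surrogate can be arbitrarily poor for the expected logarithm. Tzoumas et al. (2017) treat adversarial failures.

For the exact expectation, submodularity gives $1-1/e$ (Nemhauser et al., 1978; Asadpour and Nazerzadeh, 2016). Bounds based on total curvature (Sviridenko et al., 2017) do not improve this in the worst case, since many similar candidates push the curvature to one at any $\alpha$. Better ratios are known for scalar problems. These include approximation schemes for expected maxima and top-$k$ sums (Segev and Singla, 2021; Liu, 2026), and the threshold $(1-e^{-\alpha})/\alpha$ for probabilistic coverage (Dudycz et al., 2020; Barman et al., 2021). The hardness half of Theorem 4.4 is a direct consequence of that last result.

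Dughmi et al. (2011) proved that Poisson rounding makes sums of matroid rank functions concave. Lemma 3.2 is the log-determinant analogue of their idea. Mutual information is concave in the signal-to-noise ratios of Gaussian channels, but it need not be concave in Poisson sampling rates for general channels (Kireeva and Mourrat, 2023). Theorem 3.1 varies signal strength and arrival probability together. Lemma 4.2 uses the sprinkling technique from random graphs and the usual bound on a sum of leverage scores.

Our reduction starts from independent set, as in Ko et al. (1995), and adds a random projection. The online result combines our offline algorithms with KL-UCB (Garivier and Cappé, 2011), following established oracle-based and variance-aware analyses (Chen et al., 2013; Merlis and Mannor, 2019).

## 3 Problem Formulation

Source $i\in[N]$ has a nonzero vector $v_i\in\mathbb R^d$ and a reliability $\alpha_i\in(0,\alpha]$, where $\alpha\le1$. Let $z_i\sim\mathrm{Bernoulli}(\alpha_i)$ be independent. For a budget $1\le K<N$, define

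$$F(S)=\mathbb E\log\det\Big(I+\sum_{i\in S}z_iv_iv_i^\top\Big),\qquad \mathrm{OPT}=\max_{|S|=K}F(S),\qquad \delta=\frac dK .$$

If the $v_i$ are unit embeddings divided by $\sqrt\varepsilon$, then $F(S)+K\log\varepsilon$ is the expected log-determinant of the masked Gram matrix plus $\varepsilon I$. The function $F$ is monotone and submodular. We write $F(i\mid S)=F(S+i)-F(S)$. An algorithm *achieves ratio* $\rho$ if its output satisfies $|S|=K$ and $\mathbb EF(S)\ge\rho\,\mathrm{OPT}$.

**Why surrogates do not suffice.** Take $K$ orthonormal embeddings of reliability $K^{-2}$, and $K$ copies of one further unit embedding, each of reliability $K^{-1}$. ProbDPP selects at most one copy, so it receives anything at all with probability at most $2/K$. Selecting all the copies succeeds with probability at least $1-1/e$. Hence ProbDPP obtains an $O(1/K)$ fraction of OPT, for every $\varepsilon$.

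The surrogate $\log\det(I+\sum_{i\in S}\alpha_iv_iv_i^\top)$ fails already at $K=1$. It prefers a source with reliability $q$ and squared norm $2/q$ to a perfectly reliable unit vector, although $q\log(1+2/q)\to0$ as $q\to0$.

### 3.1 A concave extension

A *design* $(p,w)$ delivers each source $i$ independently with probability $p_i$ and weight $w_i$. Its value is

$$\mathcal V(p,w)=\mathbb E\log\det\Big(I+\sum_iz_iw_iv_iv_i^\top\Big),\qquad z_i\sim\mathrm{Bernoulli}(p_i).$$

For $x\in[0,1]^N$ put

$$w_i(x)=1-\alpha_i+\alpha_ix_i,\qquad p_i(x)=\frac{\alpha_ix_i}{w_i(x)},\qquad \Psi(x)=\mathcal V(p(x),w(x)),$$

with $p_i=0$ when $x_i=0$.

**Theorem 3.1 (Concave extension).** *The function $\Psi$ is concave on $[0,1]^N$, and $\Psi(\mathbf 1_S)=F(S)$ for every $S$.*

**Lemma 3.2 (Poisson concavity).** *The function $\Phi(x)=\mathcal V\big((1-e^{-\alpha_ix_i})_i,\mathbf 1\big)$ is concave on $[0,1]^N$.*

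Both are proved in Appendix A.1.

**Interpretation.** The random weight $z_iw_i$ has mean $x_i\alpha_i$ and variance $x_i\alpha_i(1-\alpha_i)$. A fraction $x_i$ of a request thus carries that fraction of both its mean and its variance. When $\alpha_i=1$, a fractional source is attenuated. When $\alpha_i$ is small, it keeps nearly its full weight and arrives less often.

### 3.2 Selection by exchanges

Call a set $S$ of size $K$ *$\eta$-stable* if

$$F(i\mid S)\le F(j\mid S-j)+\eta\,\mathrm{OPT}/K\qquad\text{for all }i\notin S,\ j\in S.$$

By submodularity, every local optimum under single swaps is $0$-stable.

> **Algorithm 1 (Sampled exchange).**
>
> 1. Set $F_1=\max_iF(\{i\})$ and $\theta=\eta F_1/K$. Start from any $S$ of size $K$.
> 2. By simulating dropouts, estimate each $F(i\mid S)$, $i\notin S$, and each $F(j\mid S-j)$, $j\in S$, within $\theta/8$.
> 3. Take the $i$ with the largest estimate and the $j$ with the smallest. If the first estimate exceeds the second by more than $\theta/2$, replace $S$ by $S-j+i$ and go to step 2. Otherwise return $S$.

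Each swap gains at least $\theta/4$ and $\mathrm{OPT}\le KF_1$, so we may stop after $4K^2/\eta$ swaps. The marginal value of $i$, conditioned on the other sources' outcomes, lies in $[0,F_1]$. By Hoeffding's inequality, $O(K^2\eta^{-2}\log(N/\eta))$ samples per estimate suffice. The algorithm therefore returns an $\eta$-stable set with probability at least $1-\eta$, in time polynomial in the input size and $1/\eta$.

## 4 Performance Analysis

Full proofs are in the appendix.

### 4.1 Benchmark and approximation guarantee

We compare against the fractional optimum

$$\Psi^\star=\max\Big\{\Psi(x):x\in[0,1]^N,\ \textstyle\sum_ix_i=K\Big\}\ \ge\ \mathrm{OPT}.$$

**Theorem 4.1 (Stable sets are nearly optimal).** *There is an absolute constant $C$ such that, for $0\le\eta\le\min\{1,\delta\}$, every $\eta$-stable set satisfies*

$$F(S)\ge(1-C\Delta-\eta)\,\Psi^\star,\qquad \Delta=\delta\log(1+\alpha/\delta).$$

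*If all reliabilities equal $\alpha$, the same holds with $\min\{\alpha,\delta\}$ in place of $\Delta$.*

In particular, a budget of order $(d/\eta)\log(2/\eta)$ suffices for ratio $1-\eta$, whatever the reliabilities. Smaller budgets can be handled by enumeration. This gives a randomized polynomial-time approximation scheme for each fixed $d$.

The proof needs one more ingredient. In a design with positive weights, let

$$s_i=w_iv_i^\top\Big(I+\sum_{j\ne i}z_jw_jv_jv_j^\top\Big)^{-1}v_i,\qquad L_i=\log(1+s_i),\qquad \ell_i=\frac{s_i}{1+s_i},$$

$$g_i=\mathbb EL_i,\qquad \sigma_i=1-\frac{\mathbb E\ell_i}{g_i}\in(0,1).$$

Here $L_i$ is the information that source $i$ adds, and $\ell_i$ is its leverage. The number $\sigma_i$ is large when the source's expected contribution comes from outcomes in which it is hard to replace. Such outcomes may be very rare, so a bound on average leverage does not control $\sigma_i$.

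**Lemma 4.2 (Few sources are hard to replace).** *Suppose a design has value at most $V$, and $g_i\ge g>0$ for all $i$ in a set $A$. Then, with $C_0=700$,*

$$\sum_{i\in A}p_i\sigma_i\le C_0\min\Big\{V,\ d\log\Big(2+\frac V{dg}\Big)\Big\}.$$

*Proof idea for Theorem 4.1.* We bound $\Psi^\star$ by a tangent plane at $S$. For $j\in S$, the slope is the true marginal value times $1-\alpha_j\sigma_j$, and Lemma 4.2 controls the total error. For $i\notin S$, the slope can be much larger than the marginal value. We therefore split these sources into rare copies and raise their weights continuously to one while holding the value fixed. This consumes extra budget at rate at most $\sum p_i\sigma_i$, which the same lemma controls.

### 4.2 Lower bound

**Theorem 4.3 (Matching hardness).** *There is an absolute constant $c>0$ with the following property. Fix rational $\alpha,\delta_0\in(0,1]$. Unless NP = RP, no randomized polynomial-time algorithm achieves ratio $1-c\min\{\alpha,\delta_0\}$ on instances with $d\le\delta_0K$ and all reliabilities equal to $\alpha$.*

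Theorems 4.1 and 4.3 determine the optimal loss for equal reliabilities up to an absolute constant, throughout the range of both parameters.

### 4.3 Query-dependent kernels

One selection may have to serve several queries, each with its own embeddings. The objective is then $F=\sum_q\pi_qF_q$. Here the weights $\pi_q\ge0$ and the vectors $v_{q,i}$, possibly zero, are listed in the input.

**Theorem 4.4 (Exact threshold).** *For this objective, ratio $(1-e^{-\alpha})/\alpha-\eta$ is achievable in time polynomial in the input size and $1/\eta$. For fixed rational $\alpha\in(0,1]$ and fixed $\eta>0$, ratio $(1-e^{-\alpha})/\alpha+\eta$ is not achievable in polynomial time unless NP = RP.*

The algorithm applies to a single kernel as well. For example, it achieves ratio $0.95$ in every dimension when $\alpha\le0.1$.

### 4.4 Unknown reliabilities

Return to a single kernel. Suppose that only the upper bound $\alpha$ is known; it may be $1$. In each of $T$ rounds the learner selects $S_t$ and sees which requests succeed. Let $n_i$ and $\hat\alpha_i$ be the current request count and success rate of source $i$. Put $b=\log(2NT^2)$ and

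$$U_i=\min\big\{\alpha,\ \max\{u\in[0,1]:n_i\,\mathrm{kl}(\hat\alpha_i\|u)\le b\}\big\},$$

with $U_i=\alpha$ if $n_i=0$. In each round, run the offline algorithm with the better guarantee, using the reliabilities $U_i$. Its ratio is

$$\rho=\max\{(1-e^{-\alpha})/\alpha,\ 1-C\Delta\}-\eta .$$

**Theorem 4.5 (Regret).** *With $B=\max_i\log(1+\|v_i\|^2)$, this polynomial-time learner satisfies*

$$\rho\,T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^TF(S_t)=O\Big(\sqrt{B\,\mathrm{OPT}\,NT}\,\log(NT)+BN\log^2(NT)\Big).$$

## 5 Discussion and Limitations

For unequal reliabilities, a logarithmic gap remains between Theorems 4.1 and 4.3. It cannot be closed by comparing with $\Psi^\star$, as the following example shows.

Let $d=1$. Take many sources of reliability $1/2$ with $\log(1+v_i^2)=\Lambda$, and many of reliability $q$ with $\log(1+v_i^2)=\Lambda/(qK)$. First let $\Lambda\to\infty$. Then let $q\to0$ and let the number of sources grow. In units of $\Lambda$, a set with $a$ sources of the first kind has value $2-2^{-a}-a/K$. Spreading mass $a$ evenly over those sources gives $\Psi=2-e^{-a}-a/K$. The two maxima differ by $\Theta(\log K/K)$.

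The constant $C$ is large and has not been optimized, and we report no experiments. Our proofs use independent, all-or-nothing failures and one vector per source. Correlated or graded failures remain open.

## 6 Conclusion

The expected log-determinant of the received data can be optimized directly. It has a concave extension for all reliabilities. Single exchanges attain the optimal order of approximation for equal reliabilities, and come within a logarithmic factor of it in general.

## A Appendix

The variables $L_i$ and $\ell_i$ do not depend on $z_i$. Since $L_i=-\log(1-\ell_i)$, we have

$$0\le L_i-\ell_i\le L_i\ell_i. \tag{1}$$

The matrix determinant lemma gives

$$\frac{\partial\mathcal V}{\partial p_i}=g_i,\qquad \frac{\partial\mathcal V}{\partial w_i}=\frac{p_i\,\mathbb E\ell_i}{w_i}=\frac{p_i(1-\sigma_i)g_i}{w_i}. \tag{2}$$

### A.1 Proofs of Theorem 3.1 and Lemma 3.2

Put $h_i=-\log(1-\ell_i^2)$. Then $h_i\le L_i$, and

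$$h_i=2\sum_{k\ge1}\frac{\ell_i^{2k}}{2k}\le2\sum_{k\ge2}\frac{\ell_i^k}{k}=2(L_i-\ell_i).$$

We first show that along any smooth path of designs with $0<p_i<1$ and $w_i>0$,

$$\frac{d^2}{dt^2}\mathcal V\le\sum_i\mathbb E\Big[\ddot p_i(L_i-\ell_i)+\frac{(p_iw_i)''}{w_i}\ell_i+\frac{\dot p_i^2}{1-p_i}h_i\Big]. \tag{3}$$

Give each source its own time variable, so that the left side is $\sum_{i,j}\partial_i\partial_j\mathcal V$.

*Diagonal terms.* With the other sources fixed, $\dot L_i=\ell_i\dot w_i/w_i$ and $\ddot L_i=\ell_i\ddot w_i/w_i-\ell_i^2(\dot w_i/w_i)^2$. Differentiating $p_iL_i$ twice gives

$$\partial_i^2\mathcal V=\mathbb E\Big[\ddot p_i(L_i-\ell_i)+\frac{(p_iw_i)''}{w_i}\ell_i-p_i\Big(\frac{\dot w_i}{w_i}\Big)^2\ell_i^2\Big]. \tag{4}$$

*Off-diagonal terms.* For a smooth function $\varphi$, we have $\partial_i\,\mathbb E\varphi(z_iw_i)=\mathbb E[b_iD_i\varphi]$, where

$$(b_i,\ D_i\varphi)=\begin{cases}\big(\dot p_i/(1-p_i),\ \ \varphi(w_i)-\varphi(0)\big)&\text{if }z_i=0,\\ \big(\dot w_i/w_i,\ \ w_i\varphi'(w_i)\big)&\text{if }z_i=1.\end{cases}$$

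By independence, $\partial_i\partial_j\mathcal V=\mathbb E[b_ib_jD_iD_j\log\det]$ for $i\neq j$.

Fix $z$ and let $M=I+\sum_iz_iw_iv_iv_i^\top$. Define

$$y_i=\begin{cases}\sqrt{w_i/(1+s_i)}\;M^{-1/2}v_i&\text{if }z_i=0,\\ \sqrt{w_i}\;M^{-1/2}v_i&\text{if }z_i=1.\end{cases}$$

In both cases $\|y_i\|^2=\ell_i<1$. The determinant lemma and the Sherman–Morrison formula give $D_iD_j\log\det=-H_{ij}$ for $i\ne j$, where

$$H_{ij}=\begin{cases}-\log(1-\langle y_i,y_j\rangle^2)&\text{if }z_i=z_j=0,\\ \langle y_i,y_j\rangle^2&\text{otherwise.}\end{cases}$$

Use the same formula on the diagonal. Then

$$H_{ij}=\langle y_i,y_j\rangle^2+(1-z_i)(1-z_j)\sum_{k\ge2}\frac{\langle y_i,y_j\rangle^{2k}}k ,$$

so $H\succeq0$ by the Schur product theorem. Therefore

$$\sum_{i\ne j}\partial_i\partial_j\mathcal V\le\sum_i\mathbb E[b_i^2H_{ii}]=\sum_i\mathbb E\Big[\frac{\dot p_i^2}{1-p_i}h_i+p_i\Big(\frac{\dot w_i}{w_i}\Big)^2\ell_i^2\Big].$$

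Adding (4) proves (3).

*Theorem 3.1.* Suppose all $\alpha_i<1$, and move $x$ along a line in the open cube. Both $p_iw_i=\alpha_ix_i$ and $1/(1-p_i)=w_i/(1-\alpha_i)$ are affine. Hence $(p_iw_i)''=0$ and $\ddot p_i=-2\dot p_i^2/(1-p_i)$. The $i$-th term of (3) is then

$$\frac{\dot p_i^2}{1-p_i}\,\mathbb E\big[h_i-2(L_i-\ell_i)\big]\le0 .$$

Continuity extends concavity to the closed cube, and pointwise limits cover $\alpha_i=1$. At $x_i=1$ we have $(p_i,w_i)=(\alpha_i,1)$, and at $x_i=0$ we have $p_i=0$. This gives the values at the vertices.

*Lemma 3.2.* Here $w_i=1$ and $\ddot p_i=-\dot p_i^2/(1-p_i)$. The $i$-th term of (3) is $\frac{\dot p_i^2}{1-p_i}\mathbb E[h_i-L_i]\le0$. ∎

**Tangent inequality.** Suppose all $\alpha_i<1$, and compute $\sigma_j$ in the design given by $\mathbf 1_S$. We have $dp_i/dx_i=\alpha_i(1-\alpha_i)/w_i^2$ and $dw_i/dx_i=\alpha_i$. By (2), the slope of $\Psi$ at $\mathbf 1_S$ in a coordinate $j\in S$ is $(1-\alpha_j\sigma_j)F(j\mid S-j)$. In a coordinate $i\notin S$ it is $\alpha_ig_i/(1-\alpha_i)$, and $\alpha_ig_i\le F(i\mid S)$ because $w_i\le1$. Concavity gives

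$$\Psi(x)\le F(S)+\sum_{i\notin S}\frac{x_iF(i\mid S)}{1-\alpha_i}-\sum_{j\in S}(1-x_j)(1-\alpha_j\sigma_j)F(j\mid S-j). \tag{5}$$

### A.2 Proof of Lemma 4.2

Absorb the weights into the vectors. For a set $R$, write $X_R=\sum_{i\in R}v_iv_i^\top$. Let $L_i(R)$ and $\ell_i(R)$ be computed from the delivered set $R\setminus\{i\}$. Both are nonincreasing in $R$.

Put $\mathrm{df}(X)=\operatorname{tr}X(I+X)^{-1}$. This is monotone in the semidefinite order, and

$$\sum_{i\in R}\ell_i(R)=\mathrm{df}(X_R)\le d .$$

Submodularity gives $\sum_{i\in R}L_i(R)\le\log\det(I+X_R)$.

For $0<t\le1$, let $R_t$ contain each $i$ independently with probability $tp_i$. Set $g_i(t)=\mathbb EL_i(R_t)$ and $\tau_i(t)=\mathbb E\ell_i(R_t)$. Taking expectations above,

$$\sum_ip_ig_i(t)\le V/t,\qquad \sum_ip_i\tau_i(t)\le d/t. \tag{6}$$

Suppose $t_1+\dots+t_k\le t$. The union of independent sets $R_{t_1},\dots,R_{t_k}$ can be coupled to lie inside $R_t$. So for nonnegative, nonincreasing set functions $\varphi_a$,

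$$\mathbb E\prod_a\varphi_a(R_t)\le\prod_a\mathbb E\varphi_a(R_{t_a}). \tag{7}$$

**The bound in terms of $d$.** Fix an integer $r\ge1$ and let $\theta_i=e\,\tau_i(1/(2r))$. Since $\ell_i\le1$, we have $\ell_i\le\theta_i+(\ell_i/\theta_i)^r$. By (1) and (7),

$$\sigma_ig_i\le\mathbb E[L_i\ell_i]\le\theta_ig_i+e^{-r}g_i(1/2).$$

Divide by $g_i$ and sum using (6):

$$\sum_{i\in A}p_i\sigma_i\le2erd+2e^{-r}V/g .$$

The choice $r=\lceil\log(2+V/(dg))\rceil$ makes this at most $17d\log(2+V/(dg))$.

**The bound in terms of $V$.** By (6), the sources with $g_i(1/3)\ge e^{-4}\sigma_i$ contribute at most $3e^4V$.

For each remaining source put $r_i=\log(\sigma_i/g_i)$. We have $r_i>4$, because $g_i\le g_i(1/3)$. Let $\pi_i(t)=\Pr[\ell_i(R_t)>\sigma_i/2]$. By (1) and (7),

$$\frac{\sigma_ig_i}2\le\mathbb E\big[L_i^2\,\mathbf 1\{\ell_i>\sigma_i/2\}\big]\le g_i(1/3)^2\,\pi_i(1/3).$$

Since $g_i(1/3)<e^{-4}\sigma_i$, it follows that $\pi_i(1/3)\ge e^{-r_i}$.

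Group the remaining sources into classes $A_u=\{i:u\le r_i<2u\}$ for $u=4,8,16,\dots$. Let $\Sigma_u=\sum_{i\in A_u}p_i\sigma_i$ and $\Sigma=\sum_u\Sigma_u$. For $i\in A_u$, (7) gives $\pi_i(1/(6u))^{2u}\ge\pi_i(1/3)\ge e^{-2u}$. Hence

$$\tau_i(1/(6u))\ge\sigma_i/(2e). \tag{8}$$

Draw a random set $Q$ by including each $i\in A_u$ independently with probability $p_i/(6u)$. Let $Q_u$ be its part in the classes with index at least $u$. This set is stochastically dominated by $R_{1/(6u)}$. So by (8),

$$\mathbb E\,\mathrm{df}(X_{Q_u})\ge\sum_{i\in A_u}\frac{p_i}{6u}\cdot\frac{\sigma_i}{2e}=\frac{\Sigma_u}{12eu}.$$

For $\xi\ge0$ define

$$Y(\xi)=\sum_{u\ge\xi}e^{(u-\xi)/2}X_{Q\cap A_u}.$$

This matrix is nonincreasing in $\xi$ and is eventually zero. Between jumps, the derivative of $\log\det(I+Y(\xi))$ is $-\frac12\mathrm{df}(Y(\xi))$. On the interval $(u/2,u)$ we have $Y(\xi)\succeq X_{Q_u}$. Integrating over these disjoint intervals,

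$$\mathbb E\log\det(I+Y(0))\ge\sum_u\frac u4\cdot\frac{\Sigma_u}{12eu}=\frac\Sigma{48e}.$$

For an upper bound, take $R=R_1$ independent of $Q$. Monotonicity, submodularity and the inequality $\log(1+as)\le a\log(1+s)$ for $a\ge1$ give

$$\log\det(I+Y(0))\le\log\det(I+X_R)+\sum_u\sum_{i\in Q\cap A_u}e^{u/2}L_i(R).$$

Since $g_i\le e^{-u}\sigma_i$ on $A_u$, the expectation of the right side is at most

$$V+\sum_u\frac{e^{-u/2}}{6u}\Sigma_u\le V+\frac{\Sigma}{24e^2}.$$

Comparing the two bounds gives $\Sigma\le48e^2V/(e-2)<500V$. Finally, $3e^4+500<700$. ∎

### A.3 Proof of Theorem 4.1

For a set $S$ of size $K$, put

$$\mu=\min_{j\in S}F(j\mid S-j)>0,\qquad \lambda=\max\Big\{\mu,\ \max_{i\notin S}F(i\mid S)\Big\}.$$

Fix a feasible $x$ with $V:=\Psi(x)>F(S)$. If there is none, the theorem is immediate. Let

$$k=\sum_{i\notin S}x_i=\sum_{j\in S}(1-x_j)\le K,\qquad \Gamma(y)=C_0\min\Big\{V,\ d\log\Big(2+\frac{\alpha V}{dy}\Big)\Big\}.$$

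The function $y\Gamma(y)$ is nondecreasing. Also $\int_0^1\Gamma(yt)\,dt\le3\Gamma(y)$, because $\log(2+a/t)\le\log(2+a)+\log(1/t)$. We claim that

$$V-F(S)\le K(\lambda-\mu)+4\lambda\Gamma(\lambda). \tag{9}$$

For fixed $S$ and $x$, both sides are continuous in the reliabilities and in $\alpha$. We may therefore assume $\alpha<1$ while proving (9).

**Step 1: split the outside sources.** Replace each $i\notin S$ by $n$ copies $c$, each with vector $v_i$, reliability $\alpha_c=\alpha_i$ and mass $x_i/n$. Putting all of $x_i$ on one copy would give value $V$. By concavity and symmetry, the even split has value at least $V$. In the even split, a copy has weight and probability

$$w_c(0)=1-\alpha_i+\frac{\alpha_ix_i}n,\qquad \bar p_c=\frac{\alpha_ix_i}{n\,w_c(0)}\le\frac{\alpha_ix_i}{n(1-\alpha)} .$$

**Step 2: raise the weights to one.** For $t\in[0,1]$ set $w_c(t)=(1-t)w_c(0)+t$. Then $w_c(t)\ge t$ and $0\le\dot w_c\le\alpha_c$. Keep each $j\in S$ at $(p_j(x),w_j(x))$. Let $U(p,t)$ be the value when the copies have probabilities $p_c$ and weights $w_c(t)$. Define

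$$\kappa(p,t)=\sum_c\frac{p_cw_c(t)}{\alpha_c},\qquad J(t)=\max_{0\le p\le\bar p}\Big[\min\{U(p,t),V\}-\lambda\kappa(p,t)\Big].$$

The function $J$ is continuous, and Step 1 gives $J(0)\ge V-\lambda k$.

Let $p$ be a maximizer at a time $t>0$. It has two properties.

- We have $U(p,t)\le V$. Otherwise $p\ne0$, since $U(0,t)\le V$ by monotonicity, and slightly lowering a positive coordinate would improve the objective.
- Whenever $p_c>0$, we have $g_c\ge\lambda w_c/\alpha_c\ge\lambda t/\alpha$. This holds because lowering $p_c$ cannot improve the objective.

Lemma 4.2 therefore gives $\sum_cp_c\sigma_c\le\Gamma(\lambda t)$.

For $t<1$ and small $h>0$, use at time $t+h$ the feasible point

$$p_c'=p_c\big(1-h(1-\sigma_c)\dot w_c/w_c\big).$$

By (2), the first-order changes in $U$ cancel. The change in $\kappa$ is

$$h\sum_cp_c\sigma_c\frac{\dot w_c}{\alpha_c}+O(h^2)\le h\,\Gamma(\lambda t)+O(h^2).$$

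So the lower right Dini derivative of $J$ is at least $-\lambda\Gamma(\lambda t)$ throughout $(0,1)$. The continuous function $J(t)+\lambda\int_0^t\Gamma(\lambda s)\,ds$ is thus nondecreasing, and

$$J(1)\ge V-\lambda k-3\lambda\Gamma(\lambda). \tag{10}$$

**Step 3: apply the tangent inequality.** Let $p$ attain $J(1)$. Form a new instance from the sources in $S$ and the copies with $p_c>0$, where copy $c$ now has reliability $p_c$. The marginal value of $c$ at $S$ is at most $\lambda p_c/\alpha_c$. The extension of this instance equals $U(p,1)$ at the point that is $x$ on $S$ and $1$ on the copies.

As $n\to\infty$ we have $\max_cp_c\to0$, while $\kappa(p,1)\le k/(1-\alpha)$. So (5) gives

$$U(p,1)\le F(S)+\lambda\kappa(p,1)+o(1)-\mu k+\mu\sum_{j\in S}\alpha_j\sigma_j ,$$

where $\sigma_j$ refers to the design $\mathbf 1_S$. That design has value at most $V$, and $g_j\ge\mu/\alpha$ for $j\in S$. By Lemma 4.2, the last term is at most $\mu\Gamma(\mu)\le\lambda\Gamma(\lambda)$. Hence

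$$J(1)\le F(S)-\mu k+\lambda\Gamma(\lambda)+o(1).$$

Together with (10), this proves (9).

**Step 4: general reliabilities.** Now let $S$ be $\eta$-stable, and choose $x$ with $V=\Psi^\star$. Stability gives $K(\lambda-\mu)\le\eta V$. Submodularity gives $K\mu\le F(S)\le V$. Hence $\lambda\le2V/K$.

If $\alpha\le1/2$, then (5) directly yields

$$V-F(S)\le K\Big(\frac\lambda{1-\alpha}-(1-\alpha)\mu\Big)\le(\eta+5\alpha)V. \tag{11}$$

The bound $V-F(S)\le(\eta+5\alpha)V$ is trivial when $\alpha>1/2$.

Let $m=\alpha/\delta$. If $m\le1$, then $\alpha\le\Delta/\log2$, and this bound proves both statements of the theorem. If $m>1$, then

$$\lambda\Gamma(\lambda)\le2C_0\,\delta\log(2+m/2)\,V\le4C_0\Delta V,$$

and (9) proves the first statement.

**Step 5: equal reliabilities, $m>1$.** Apply (6) with $t=1/2$ to the design $\mathbf 1_S$. Averaging $g_j(1/2)/V+\tau_j(1/2)/d$ over $S$ yields a source $j$ with

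$$g_j(1/2)\le\frac{4V}{\alpha K},\qquad \tau_j(1/2)\le\frac4m .$$

By (1) and (7), $g_j\le\tau_j(1/2)\big(1+g_j(1/2)\big)$. Since $\mu\le\alpha g_j$ and $\eta\le\delta\le1/m$,

$$\lambda\le4\delta+\frac{17V}{mK}.$$

If $\lambda\le8\delta$, the first branch of $\Gamma$ gives $\lambda\Gamma(\lambda)\le8C_0\delta V$. Otherwise $\lambda\le34V/(mK)$, and the second branch gives

$$\lambda\Gamma(\lambda)\le34C_0\delta V\,\frac{\log(2+m^2/34)}m\le34C_0\delta V .$$

In both cases (9) completes the proof. ∎

### A.4 Proof of Theorem 4.3

We use the gap hardness of independent set in cubic graphs (Berman and Karpinski, 1999; Alimonti and Kann, 2000). There is an absolute $\zeta>0$ for which the following is NP-hard. Given a cubic graph on $N$ vertices and an integer $K\ge N/4$, decide whether the independence number is at least $K$ or at most $(1-\zeta)K$. In the second case, every $K$-set $S$ spans $\mathrm{ed}(S)\ge\zeta K$ edges. We may assume that $N$ is large.

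**Construction.** Let $u_i$ be the edge-incidence vector of vertex $i$, divided by $\sqrt3$. The Gram matrix $G$ of these vectors is the identity plus one third of the adjacency matrix. Its spectrum lies in $[0,2]$. Set

$$\beta=\min\{\alpha,\delta_0\},\qquad d=\lfloor\beta K\rfloor,\qquad \gamma=\beta/\alpha\le1,\qquad v_i=\sqrt{\gamma/d}\;Pu_i,$$

where $P$ is a standard Gaussian matrix with $d$ rows.

**The cost of an edge.** Let $|R|=r$, and let $\nu\in[0,2]^r$ list the eigenvalues of $G_{R,R}$. Then $\sum_a\nu_a=r$ and $\|\nu-\mathbf 1\|^2=\frac29\mathrm{ed}(R)$. By rotation invariance,

$$\mathbb E_P\log\det(I+X_R)=\varphi_r(\nu):=\mathbb E\log\det M,\qquad M=I+\frac\gamma d\sum_{a=1}^r\nu_a\xi_a\xi_a^\top,$$

where the $\xi_a\in\mathbb R^d$ are independent standard Gaussian vectors. The function $\varphi_r$ is symmetric and concave, so $\varphi_r(\nu)\le\varphi_r(\mathbf 1)$.

For $r\le2\alpha K$ it is strongly concave on $[0,2]^r$. Indeed, for $y\in\mathbb R^r$ put $D=\frac\gamma d\sum_ay_a\xi_a\xi_a^\top$ and $Z=\|D\|_F^2$. Then

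$$-\nabla^2\varphi_r[y,y]=\mathbb E\operatorname{tr}(M^{-1}DM^{-1}D)\ge\mathbb E\big[Z/\|M\|^2\big].$$

We use three estimates.

- Direct calculation gives $\mathbb EZ=\frac{\gamma^2}{d^2}\big[(d^2+d)\|y\|^2+d(\sum_ay_a)^2\big]\ge\gamma^2\|y\|^2$.
- The entries of $D$ are Gaussian polynomials of degree two. Hypercontractivity and the triangle inequality give $(\mathbb EZ^2)^{1/2}\le9\,\mathbb EZ$.
- The $d\times r$ matrix $\Xi$ with columns $\xi_a$ satisfies the standard bound $\mathbb E\|\Xi\|^8=O((d+r)^4)$. Since $\|M\|\le1+2\gamma\|\Xi\|^2/d$ and $\gamma(d+r)/d\le5$, we get $\mathbb E\|M\|^4=O(1)$.

Two applications of Cauchy–Schwarz give

$$\mathbb E\big[Z/\|M\|^2\big]\ge\frac{(\mathbb EZ)^2}{(\mathbb EZ^2)^{1/2}(\mathbb E\|M\|^4)^{1/2}}=\Omega(\gamma^2\|y\|^2).$$

By symmetry, the gradient of $\varphi_r$ at $\mathbf 1$ is orthogonal to $\nu-\mathbf 1$. So there is an absolute $c_1>0$ with

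$$\varphi_r(\nu)\le\varphi_r(\mathbf 1)-2c_1\gamma^2\,\mathrm{ed}(R)\qquad\text{for }r\le2\alpha K .$$

Now let $R$ be the delivered part of a $K$-set $S$. For each edge inside $S$, the event that both ends arrive and $|R|\le2\alpha K$ has probability at least $\alpha^2/2$ when $K$ is large. Put $W=\mathbb E\varphi_{|R|}(\mathbf 1)$, which does not depend on $S$. Then

$$\mathbb E_PF(S)\le W-c_1\beta^2\,\mathrm{ed}(S), \tag{12}$$

and $\mathbb E_PF(S)=W$ for independent sets. Also $W\le\gamma\alpha K=\beta K$, since $\log\det(I+X)\le\operatorname{tr}X$.

**Concentration.** The gradient of $A\mapsto\log\det(I_d+AA^\top)$ has at most $d$ nonzero singular values, each of the form $2s/(1+s^2)\le1$. So this map is $\sqrt d$-Lipschitz in the Frobenius norm. Since $\|G\|\le2$, each $F(S)$ is a $\sqrt2$-Lipschitz function of $P$. Gaussian concentration gives

$$\Pr\big[|F(S)-\mathbb E_PF(S)|>2\sqrt N\big]\le2e^{-N}.$$

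With probability $1-o(1)$, no set $S$ deviates by more than $2\sqrt N$. Generating the vectors to $O(\log N)$ bits changes all values by $o(1)$.

**Decision.** Suppose an algorithm achieves ratio $1-c\beta$, with $c=c_1\zeta/6$. By Markov's inequality, its output has $F(S)\ge(1-3c\beta)\mathrm{OPT}$ with probability at least $2/3$. If the graph has an independent $K$-set, then (12) and concentration give

$$c_1\beta^2\,\mathrm{ed}(S)\le3c\beta^2K+O(\sqrt N).$$

Hence $\mathrm{ed}(S)<\zeta K$ for large $N$. In the other case no such set exists. Counting the edges inside $S$ therefore decides the gap problem with one-sided error. ∎

### A.5 Proof of Theorem 4.4

**Algorithm.** Let $\rho_\alpha=(1-e^{-\alpha})/\alpha$, and sum $\mathcal V$ and $\Phi$ over the queries with weights $\pi_q$. By Lemma 3.2, $\Phi$ is concave.

The function $\mathcal V(\cdot,\mathbf 1)$ is the multilinear extension of a monotone submodular function. It is therefore monotone, and concave in nonnegative directions. Since $1-e^{-\alpha_i}\ge\rho_\alpha\alpha_i$, an optimal set $O$ satisfies $\Phi(\mathbf 1_O)\ge\rho_\alpha\mathrm{OPT}$.

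By (2), one simulated outcome gives an unbiased estimate of $\nabla\Phi$ with entries in $[0,F_1]$, and $F_1\le\mathrm{OPT}$. So $O(NK/\eta^2)$ steps of projected stochastic gradient ascent give a feasible $x$ with $\mathbb E\Phi(x)\ge(\rho_\alpha-\eta)\mathrm{OPT}$.

Randomized pipage rounding (Calinescu et al., 2011) returns a $K$-set whose expected value is at least the multilinear extension of $F$ at $x$. That extension equals $\mathcal V((\alpha_ix_i)_i,\mathbf 1)$, which is at least $\Phi(x)$.

**Hardness.** Barman et al. (2021, Theorem 4 and Table 1) consider sets $T_1,\dots,T_N$ and the problem

$$\max_{|S|=K}\ \sum_q\Big(1-(1-\alpha)^{|\{i\in S:\,q\in T_i\}|}\Big).$$

They prove that it is NP-hard to approximate within any constant above $\rho_\alpha$. Take one query per element $q$, with $\pi_q=1$, $d=1$ and $v_{q,i}=2^N\mathbf 1\{q\in T_i\}$. If $j\ge1$ delivered sets contain $q$, this query contributes $\log(1+4^Nj)=(1+o(1))N\log4$. Otherwise it contributes zero. So $F$ is the coverage objective times $(1+o(1))N\log4$, uniformly in $S$. ∎

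### A.6 Proof of Theorem 4.5

Call a round *good* if, at its start, $n_i\,\mathrm{kl}(\hat\alpha_i\|\alpha_i)\le b$ for every sampled source. By the Chernoff bound and a union bound, a round is bad with probability at most $2NTe^{-b}=1/T$. Bad rounds therefore contribute at most $\mathrm{OPT}\le BN$ in total.

In a good round, $U_i\ge\alpha_i$ for all $i$. Write $F_U$ for the objective with reliabilities $U_i$. The offline guarantee gives $\mathbb E[F_U(S_t)\mid\text{past}]\ge\rho\,\mathrm{OPT}$.

Put $\bar n_i=\max\{n_i,1\}$. The inequality $\mathrm{kl}(a\|a')\ge(\sqrt a-\sqrt{a'})^2$ gives $\sqrt{U_i}\le\sqrt{\alpha_i}+2\sqrt{b/\bar n_i}$.

Compute $g_i$ in the true design $\mathbf 1_{S_t}$. Then $g_i\le B$ and $\sum_{i\in S_t}\alpha_ig_i\le\mathrm{OPT}$. Let $H_t=\sum_{i\in S_t}1/\bar n_i$. Concavity in nonnegative directions and Cauchy–Schwarz give

$$F_U(S_t)-F(S_t)\le\sum_{i\in S_t}(U_i-\alpha_i)g_i\le4\sqrt{bB\,\mathrm{OPT}\,H_t}+4bBH_t .$$

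Finally, $\sum_tH_t\le N(2+\log T)$. Summing over rounds and applying Cauchy–Schwarz once more proves the bound. ∎
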